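# Every Quasi-Banach Space Embeds in a Domain Satisfying Borwein's Duality for the Inner Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein's norm duality theorem identifies the inner norm of a closed sublinear mapping from a normed space into a Banach space with the outer norm of its adjoint. We ask how far from normed the domain can be. For $0<p<q\le1$, we embed every $q$-Banach space, of any density, isometrically in a $p$-Banach space on which the identity holds for all closed sublinear mappings into Banach spaces. The larger space has a separating dual whenever the given one has. We also show that on the $\ell_\infty$-sum of the spaces $\ell_{p_k}^{m_k}$, where $m_k\to\infty$ and $0<p\le p_k\le1$, the identity holds for all such mappings exactly when $p_k\to1$. On a separable quasi-Banach space it forces local convexity.

**Key words:** convex process, norm duality, inner norm, quasi-Banach space, weakly dense convex set.

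**AMS Subject Classification:** 49J53, 46A16, 46A22, 47H04.

The norm duality theorem of Borwein [2, 3] consists of two identities between the norms of a sublinear mapping and those of its adjoint. Aragón Artacho [1] derived both from the Hahn-Banach theorem and removed the completeness of the domain. His examples show that, in the identity for the inner norm, neither the closedness of the graph nor the completeness of the range can simply be omitted. One assumption on the domain is left, namely the triangle inequality. In this note we describe the quasi-normed domains on which the identity for the inner norm survives, and we prove that they can contain any prescribed quasi-Banach space.

Earlier work points the other way. Kalton [5] proved that a complete metrizable linear space with the Hahn-Banach extension property is locally convex. Proper closed weakly dense subspaces, each of which destroys the identity by Theorem 1 below, were found for $p<1$ in $H^p$ by Duren, Romberg and Shields [4] and in $\ell_p$ by Shapiro [10]. The closest result known to us is that of Kalton [6], who found them in every separable complete metrizable linear space that has a separating dual and is not locally convex. We have to exclude all proper closed weakly dense *convex sets*, which is a strictly stronger requirement. To do so we combine logarithmic quasi-linear maps, of the kind introduced by Ribe [9] and by Kalton and Peck [7], with a category argument in a product of balls.

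All spaces are real. For $0<p\le1$, a *$p$-norm* is an absolutely homogeneous function, positive off the origin, with $\|x+y\|^p\le\|x\|^p+\|y\|^p$. A complete $p$-normed space is a *$p$-Banach space*. A $q$-norm is a $p$-norm for $p\le q$, and by the Aoki-Rolewicz theorem every quasi-Banach space has an equivalent $q$-norm for some $q$ (see [8]). We write $\mathbb B_X$ for the closed unit ball of $X$, $c_{00}(S)$ for the finitely supported real functions on a set $S$, and $e_s$ for the unit vectors. The dual $X^*$ has the norm $\|x^*\|=\sup_{x\in\mathbb B_X}\langle x^*,x\rangle$, and
$$|x|:=\sup_{x^*\in\mathbb B_{X^*}}\langle x^*,x\rangle\le\|x\|$$
is a seminorm on $X$. The dual is *separating* if $|\cdot|$ is a norm.

A nonempty convex set $C\subset X$ is *weakly dense* if no nonzero element of $X^*$ is bounded above on it. By the separation theorem in seminormed spaces, such a set is dense for every continuous seminorm on $X$.

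A mapping $F:X\rightrightarrows Y$ is *sublinear* if its graph is a convex cone containing the origin, and *closed* if its graph is closed. As in [1], we put
$$\|F\|^+=\sup_{x\in\mathbb B_X}\sup_{y\in F(x)}\|y\|,\qquad \|F\|^-=\sup_{x\in\mathbb B_X}\inf_{y\in F(x)}\|y\|,$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$, and
$$F^{*+}(y^*)=\{x^*\in X^*\mid \langle x^*,x\rangle\le\langle y^*,y\rangle\text{ for all }(x,y)\in\operatorname{gph}F\}.$$
The lower adjoint has the opposite graph and hence the same norms, so we do not treat it separately. For normed $X$ and $Y$, [1, Theorem 1] gives
$$\|F\|^+=\|F^{*+}\|^-,\tag{1}$$
and, if $F$ is closed and $Y$ is complete,
$$\|F\|^-=\|F^{*+}\|^+.\tag{2}$$

Two small examples show where there is room for improvement. If $F:\mathbb R\to Y$ is given by $F(t)=ty_0$, both norms of $F$ equal $\|y_0\|$ and both norms of the adjoint equal $|y_0|$. So either identity forces $Y$ to be normed. If $\|x_0\|=1$ and the graph of $F:X\rightrightarrows\mathbb R$ is the ray through $(x_0,1)$, then $\|F\|^+=1$ and $\|F^{*+}\|^-=1/|x_0|$. So (1) forces $X$ to be normed. Only the domain in (2) remains.

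**Theorem 1 (Characterization).** *For a $p$-normed space $X$ the following are equivalent.*

*(a) Equality (2) holds for every Banach space $Y$ and every closed sublinear $F:X\rightrightarrows Y$.*

*(b) Equality (2) holds for every closed sublinear $F:X\rightrightarrows\mathbb R$.*

*(c) Every weakly dense convex subset of $X$ is dense.*

*If they fail, some closed sublinear $F:X\rightrightarrows\mathbb R$ has $\|F\|^-=\infty$ and $\|F^{*+}\|^+=0$.*

We call such a space a *duality domain*. Our main result says that this property places no restriction on the isomorphism type of a subspace.

**Theorem 2 (Embedding).** *Let $0<p<q\le1$ and let $E$ be a $q$-Banach space. There is a $p$-Banach space $X$, containing $E$ isometrically, such that*

*(i) $X$ is a duality domain;*

*(ii) every element of $E^*$ extends to an element of $X^*$ of the same norm;*

*(iii) $X^*$ is separating if $E^*$ is.*

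*One can also take $p=q<1$ if some bounded linear operator from a Banach space into $E$ has dense range. This is the case if $E$ is separable, or if $E=L_q(\mu)$ for a finite measure $\mu$.*

There are also examples among familiar sequence spaces. We denote by $\ell_\infty(Z_k)$ the space of bounded sequences $z=(z_k)_{k\ge1}$, $z_k\in Z_k$, with $\|z\|=\sup_k\|z_k\|$.

**Theorem 3 (Threshold).** *Let $0<p\le p_k\le1$, and let $m_k$ be positive integers tending to infinity. The $p$-Banach space $X=\ell_\infty(\ell_{p_k}^{m_k})$ is a duality domain if and only if $p_k\to1$.*

The coordinate functionals separate the points of this space, and it is locally convex exactly when $\sup_k m_k^{1/p_k-1}<\infty$. Thus $p_k=k/(k+1)$ and $m_k=k^k$ give a duality domain with separating dual that is not locally convex.

The last two theorems rest on the following lemma. It turns approximation with a fixed error and no bound into approximation with arbitrarily small error and a fixed bound.

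**Lemma 4.** *Let $Z_k$ be $p$-Banach spaces, $Z=\ell_\infty(Z_k)$, $X$ a $p$-normed space, $Q:X\to Z$ a linear map and $C\subset X$ a convex set. Suppose that for every $z\in\mathbb B_Z$ some $c\in C$ satisfies $\limsup_k\|(Qc-z)_k\|<1/4$. Then there are $k_0\in\mathbb N$ and $M\ge1$ such that, for all $n>k_0$, $\varepsilon>0$ and $z\in\mathbb B_Z$, some $c\in C$ satisfies*
$$\|c\|\le M\quad\text{and}\quad\|(Qc-z/2)_k\|\le\varepsilon\ \text{ for }k_0<k\le n.$$

*Proof.* Let $A_m$ be the set of $z\in\mathbb B_Z$ for which some $c\in C\cap m\mathbb B_X$ has $\|(Qc-z)_k\|<1/4$ for all $k>m$. These sets cover $\mathbb B_Z=\prod_k\mathbb B_{Z_k}$, which is completely metrizable in the product topology. By Baire's theorem, the closure of some $A_m$ contains a nonempty basic open set. Choose $k_0\ge m$ so that this open set restricts only coordinates $k\le k_0$.

Fix $n>k_0$ and put $\rho(z)=\max_{k_0<k\le n}\|z_k\|$. Every $z\in Z$ with $\rho(z)\le1$ is arbitrarily $\rho$-close to elements of $A_m$. Hence $\rho(z-Qc)\le1/2$ for some $c\in C\cap m\mathbb B_X$.

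Starting from $z^0=z\in\mathbb B_Z$, choose successively $c_j\in C\cap m\mathbb B_X$ such that $z^{j+1}:=2(z^j-Qc_j)$ has $\rho(z^{j+1})\le1$. The convex combination
$$c=\sum_{j=0}^{l-1}2^{-j-1}c_j+2^{-l}c_0$$
satisfies $Qc-z/2=2^{-l}(Qc_0-z^l/2)$. Thus $\rho(Qc-z/2)\le\varepsilon$ for large $l$. Moreover, $\|c\|^p\le m^p\big(1+\sum_{j\ge1}2^{-jp}\big)=:M^p$. $\square$

We also need a version of the estimate that underlies the constructions in [7, 9].

**Lemma 5.** *Let $0<p<1$, let $(d_s)_{s\in I}$ be a family in the unit ball of a Banach space, and let $\theta:[0,\infty)\to[0,1]$ be $\kappa$-Lipschitz. For $z\in\mathbb B_{\ell_1(I)}$ put*
$$\Omega(z)=\sum_{z(s)\ne0}z(s)\,\theta(-\log|z(s)|)\,d_s.$$
*Then $\|\Omega(z)\|\le1$. If finitely many $z^i\in\mathbb B_{\ell_1(I)}$ and $a_i\in\mathbb R$ satisfy $\sum_ia_iz^i=0$, then*
$$\Big\|\sum_ia_i\Omega(z^i)\Big\|\le\frac{\kappa}{1-p}\Big(\sum_i|a_i|^p\Big)^{1/p}.$$

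*Proof.* The first assertion is clear. Since $\Omega$ is odd, we may assume that $a_i>0$ and $\sum_ia_i^p=1$. Put $h(s)=\sum_ia_i|z^i(s)|$, so that $\sum_sh(s)\le1$. Because $\sum_ia_iz^i(s)=0$, subtracting $\theta(-\log h(s))$ from each $\theta(-\log|z^i(s)|)$ does not change $\sum_ia_i\Omega(z^i)$.

When $z^i(s)\neq0$, the ratio $t=h(s)/|z^i(s)|$ is at least $a_i$, and so $|\log t|\le\log(1/a_i)+t$. Therefore
$$\Big\|\sum_ia_i\Omega(z^i)\Big\|\le\kappa\sum_ia_i\sum_s\big(|z^i(s)|\log(1/a_i)+h(s)\big)\le\kappa\sum_ia_i\big(1+\log(1/a_i)\big).$$
It remains to note that $a^{p-1}\ge1+(1-p)\log(1/a)\ge(1-p)(1+\log(1/a))$ for $0<a\le1$. $\square$

*Proof of Theorem 1.* Clearly (a) implies (b).

STEP 1. Suppose that (c) fails. After taking a closure and translating, we have a closed weakly dense convex set $C\ne X$ with $0\in C$. Its gauge $g(x)=\inf\{t>0\mid x\in tC\}\in[0,\infty]$ is sublinear and lower semicontinuous, and $C=\{g\le1\}$. Thus $F(x)=\{t\in\mathbb R\mid t\ge g(x)\}$ is closed and sublinear. Every $x^*\in F^{*+}(y^*)$ is bounded above by $y^*$ on $C$, and hence is zero. So $\|F^{*+}\|^+=0$.

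If $\|F\|^-$ were finite, we would have $g\le\|F\|^-\|\cdot\|$. For $x_0\notin C$, the Hahn-Banach theorem would give a linear $x^*\le g$ with $\langle x^*,x_0\rangle=g(x_0)>1$. This functional would be continuous, nonzero and bounded above on $C$, which is impossible. This proves the last assertion of the theorem, and shows that (b) implies (c).

STEP 2. Assume (c), and let $F$ be as in (a). We follow the scheme of [1, Steps 3 and 4], with (c) in place of separation in $X$. If $y^*\in\mathbb B_{Y^*}$ and $x^*\in F^{*+}(y^*)$, then $\langle x^*,x\rangle\le\inf_{y\in F(x)}\|y\|$ for every $x$. Hence $\|F^{*+}\|^+\le\|F\|^-$.

For the converse, let $\|F^{*+}\|^+<s<\infty$ and $C=F^{-1}(\mathbb B_Y)$. We first show that
$$x^*\in X^*,\quad x^*\le1\text{ on }C\quad\Longrightarrow\quad\|x^*\|<s.\tag{3}$$
By homogeneity, such a functional satisfies $\langle x^*,x\rangle\le\|y\|$ on $\operatorname{gph}F$. So the function
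$$f(v)=\inf\{\|v+y\|-\langle x^*,x\rangle\mid(x,y)\in\operatorname{gph}F\},\qquad v\in Y,$$
is sublinear and lies between $-\|v\|$ and $\|v\|$. Take a linear $y^*\le f$. Then $\|y^*\|\le1$, and $\langle y^*,-y\rangle\le f(-y)\le-\langle x^*,x\rangle$ on $\operatorname{gph}F$. Thus $x^*\in F^{*+}(y^*)$, which gives (3).

Next we show that $s^{-1}\mathbb B_X\subset\operatorname{cl}C$. If $\bar x\in s^{-1}\mathbb B_X\setminus\operatorname{cl}C$, the convex set $\bigcup_{t\ge1}t(C-\bar x)$ misses a neighborhood of $0$. By (c), some $x^*$ with $\|x^*\|=s$ is bounded above on it. Then $x^*\le\langle x^*,\bar x\rangle\le1$ on $C$, contrary to (3).

Consequently, every $v\in X$ is arbitrarily close to points $x'$ for which $F(x')$ meets $s\|v\|\mathbb B_Y$. Given $x\in\mathbb B_X$ and $0<\varepsilon<1$, we can therefore choose $(x_n,y_n)\in\operatorname{gph}F$, $n\ge0$, with
$$\|x-x_0-\dots-x_n\|\le\varepsilon^{n+1},\qquad\|y_n\|\le s\varepsilon^n.$$
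Since $Y$ is complete and $F$ is closed, $y=\sum_ny_n$ belongs to $F(x)$, and $\|y\|\le s/(1-\varepsilon)$. Hence $\|F\|^-\le s$, and (a) follows. $\square$

*Proof of Theorem 2.* In Step 1 we enlarge $E$ so that it receives an operator with dense range from a Banach space. Steps 2 to 4 treat any $p$-Banach space, $p<1$, that receives such an operator. They therefore also prove the assertion about $p=q$. For separable $E$, the operator can be defined on $\ell_1$ by sending the unit vectors to small positive multiples of a dense sequence. For $L_q(\mu)$, it is the inclusion of $L_\infty(\mu)$.

STEP 1. Let $A=c_{00}(\mathbb B_E)$ and define $\sigma:A\to E$ by $\sigma a=\sum_xa(x)x$. Then $\|\sigma a\|\le\|a\|_q$ and $|\sigma a|\le\|a\|_1$. Since $p<q\le1$, Hölder's inequality gives $\|a\|_q\le\|a\|_p^\alpha\|a\|_1^{1-\alpha}$ for some $\alpha\in[0,1)$. By Young's inequality, for each $m\ge1$ there is $D_m\ge1$ such that
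$$\|\sigma a\|^p\le m^{-1}\|a\|_p^p+D_m\|a\|_1^p\qquad(a\in A).\tag{4}$$

Let $E_0$ be the algebraic direct sum of $E$ and countably many copies $j_mA$ of $A$. For $\xi\in E_0$ define
$$\|\xi\|_0^p=\inf\Big\{\|u\|^p+\sum_m\big(m^{-1}\|a_m\|_p^p+D_m\|b_m\|_1^p\big)\Big\},$$
where the infimum is over all finite representations
$$\xi=u+\sum_m(\sigma a_m-j_ma_m)+\sum_mj_mb_m,\qquad u\in E,\quad a_m,b_m\in A.\tag{5}$$
If $\xi\in E$, then $a_m=b_m$ for all $m$, and (4) shows that $\|\xi\|_0=\|\xi\|$.

In $E_0/E$, the $p$-th power of the quotient $p$-seminorm of $\sum_mj_mw_m$ is $\sum_m\rho_m(w_m)^p$, where
$$\rho_m(w)^p=\inf_{b-a=w}\big(m^{-1}\|a\|_p^p+D_m\|b\|_1^p\big).$$
We have $m^{-1}\|w\|_1^p\le\rho_m(w)^p\le D_m\|w\|_1^p$. In particular, $\|\cdot\|_0$ is a $p$-norm. Let $E_1$ be the completion of $E_0$. Then $E_1/E$ is the $\ell_p$-sum of the completions of the spaces $(A,\rho_m)$. Each of these is isomorphic to $\ell_1(\mathbb B_E)$, so $E_1/E$ has a separating dual.

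Extend $u^*\in\mathbb B_{E^*}$ to $E_0$ by giving it the value $\langle u^*,\sigma a\rangle$ at $j_ma$. Its value at (5) is $\langle u^*,u+\sum_m\sigma b_m\rangle$, whose modulus is at most $\|u\|+\sum_m\|b_m\|_1$. So the extension has norm at most $1$. It follows that $E\subset E_1$ has property (ii). Together with the preceding paragraph, this also gives property (iii).

Finally, $(b_m)\mapsto\sum_m(2^mD_m)^{-1/p}j_mb_m$ extends to an operator of norm at most $1$ from $\ell_1(\mathbb N\times\mathbb B_E)$ into $E_1$. Its range contains every $j_mA$. The range is dense, because $\|x-j_me_x\|_0^p\le1/m$ for $x\in\mathbb B_E$.

STEP 2. Replacing $E$ by $E_1$, we may assume that $E$ is a $p$-Banach space, $V$ is a Banach space, and $T:V\to E$ has dense range and $\|T\|\le1$. Let $W_k$ be $V$ with the equivalent norm
$$\|v\|_{(k)}=\max\{|Tv|,\ \|v\|_V/k\}.$$
Let $H$ be the $p$-Banach space of pairs $(u,w)$, with $u\in E$ and $w=(w_k)$ in the $\ell_1$-sum of the $W_k$, where
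$$\|(u,w)\|^p=\|u\|^p+\Big(\sum_k\|w_k\|_{(k)}\Big)^p.$$
We identify $u\in E$ with $(u,0)$. Write $\iota_k$ for the inclusion of $W_k$ in the $\ell_1$-sum, and define bounded operators
$$S_k:W_k\to H,\qquad S_kv=(Tv,\iota_kv).$$

Choose integers $2\le N_1\le N_2\le\dots$ with $\|S_k\|^p\le2^{-k}((1-p)\log N_k)^p$. Choose also an uncountable set $\Gamma$ whose cardinality exceeds that of $H$. Put
$$I_k=\mathbb B_{W_k}\times\Gamma,\qquad Z_k=\ell_1(I_k),\qquad Z=\ell_\infty(Z_k).$$
Let $\Omega_k:\mathbb B_{Z_k}\to\mathbb B_{W_k}$ be the map of Lemma 5 for $d_{(v,\gamma)}=v$ and $\theta(t)=\min\{1,t/\log N_k\}$. Whenever $z^i\in\mathbb B_Z$ and $\sum_ia_iz^i=0$, that lemma gives
$$\Big\|S_k\sum_ia_i\Omega_k(z^i_k)\Big\|^p\le2^{-k}\sum_i|a_i|^p.\tag{6}$$
Hence, on the subspace $A_0=\{a\in c_{00}(\mathbb B_Z)\mid\sum_za(z)z=0\}$, the formula
$$\Delta a=\sum_kS_k\sum_za(z)\Omega_k(z_k)$$
defines a linear map into $H$ with $\|\Delta a\|\le\|a\|_p$.

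Give $H\oplus c_{00}(\mathbb B_Z)$ the $p$-norm $(\|h\|^p+\|a\|_p^p)^{1/p}$. Let $X$ be its quotient by $\{(-\Delta a,a)\mid a\in A_0\}$, with the quotient $p$-seminorm. Since $\|\Delta a\|\le\|a\|_p$, the space $H$ embeds isometrically in $X$. Let $\Lambda(z)$ be the class of $(0,e_z)$. Then $\|\Lambda(z)\|\le1$, and
$$\sum_ia_i\Lambda(z^i)=\sum_kS_k\sum_ia_i\Omega_k(z_k^i)\qquad\text{whenever }\sum_ia_iz^i=0.\tag{7}$$

Let $J:E\to\widehat E$ be the canonical map into the Banach space obtained by separating and completing $(E,|\cdot|)$. Define linear maps $Q:X\to Z$, $R:X\to\widehat E$ and $P_k:X\to W_k$ by
$$\begin{aligned}
Q(u,w)&=0, & Q\Lambda(z)&=z,\\
R(u,w)&=Ju-\textstyle\sum_kJTw_k,\qquad & R\Lambda(z)&=0,\\
P_k(u,w)&=w_k, & P_k\Lambda(z)&=\Omega_k(z_k).
\end{aligned}$$
These formulas respect (7); for $R$, note that $RS_k=0$. Each map takes values in a Banach space, is contractive on $H$, and sends every $\Lambda(z)$ into the unit ball. So each is contractive on $X$.

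The map $Q$ is onto and has kernel $H$, so the $p$-seminorm of $X$ is a $p$-norm. If $z=Qx\ne0$, then $x-\|z\|\Lambda(z/\|z\|)\in H$. Therefore
$$\inf_{h\in H}\|x-h\|=\|Qx\|.\tag{8}$$
As $H$ and $X/H=Z$ are complete, so is $X$.

Every $u^*\in E^*$ is the composition of $J$ with a functional of the same norm on $\widehat E$. Composing that functional with $R$ gives (ii). The continuous seminorm
$$\nu(x)=\max\Big\{\|Qx\|,\ \|Rx\|,\ \sup_k\|P_kx\|_{(k)}\Big\}\le\|x\|$$
vanishes only at the points $u\in E$ with $Ju=0$. This gives (iii).

STEP 3. Let $C\subset X$ be convex and weakly dense. It is $\nu$-dense, so $Q(C)$ is dense in $Z$. Take $k_0$ and $M$ from Lemma 4, and put $L=\sum_{k\le k_0}\|S_k\|^p$. We claim that there is a constant $K$ such that, for every $n>k_0$ and all $v_k\in\mathbb B_{W_k}$, $k_0<k\le n$, some $c\in C$ satisfies
$$\Big\|c+\frac12\sum_{k_0<k\le n}S_kv_k\Big\|^p\le K.\tag{9}$$

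Put $N=N_n$ and $\varepsilon=N^{-1/p}$, and choose $n'\ge n$ with $2^{n'}\ge N+1$. For $\gamma\in\Gamma$, define $z^\gamma\in\mathbb B_Z$ by $z^\gamma_k=e_{(v_k,\gamma)}$ for $k_0<k\le n$, and $z^\gamma_k=0$ otherwise. Lemma 4, applied with $n'$, gives $c^\gamma\in C\cap M\mathbb B_X$ such that
$$Qc^\gamma=\tfrac12z^\gamma+My^\gamma+\varepsilon r^\gamma,$$
where $y^\gamma,r^\gamma\in\mathbb B_Z$ and $y^\gamma_k=0$ for $k_0<k\le n'$. Hence
$$c^\gamma=h^\gamma+\tfrac12\Lambda(z^\gamma)+M\Lambda(y^\gamma)+\varepsilon\Lambda(r^\gamma),\tag{10}$$
with $h^\gamma\in H$ and $\|h^\gamma\|^p\le2M^p+2$.

By the choice of $\Gamma$, there is a set $G\subset\Gamma$ of $N$ elements on which $h^\gamma$ is constant. Let $c\in C$, $\bar z$ and $\bar y$ be the averages over $G$ of $c^\gamma$, $z^\gamma$ and $y^\gamma$. We average the remaining terms of (10) one at a time.

For $k_0<k\le n$ we have $\Omega_k(z^\gamma_k)=0$. Also $\Omega_k(\bar z_k)=v_k$, because $\bar z_k$ has $N\ge N_k$ coordinates equal to $1/N$. So (7) gives
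$$\frac1N\sum_{\gamma\in G}\Lambda(z^\gamma)=\Lambda(\bar z)-\sum_{k_0<k\le n}S_kv_k.$$

Likewise,
$$\frac1N\sum_{\gamma\in G}\Lambda(y^\gamma)=\Lambda(\bar y)+\sum_kS_kg_k,\qquad g_k=\frac1N\sum_{\gamma\in G}\Omega_k(y^\gamma_k)-\Omega_k(\bar y_k).$$
Here $\|g_k\|_{(k)}\le2$ for $k\le k_0$, and $g_k=0$ for $k_0<k\le n'$. By (6), $\sum_{k>n'}\|S_kg_k\|^p\le2^{-n'}(N+1)\le1$. So the $p$-th power of the $p$-norm of this average is at most $2L+2$.

For the average of the last term of (10), the corresponding bound is $\varepsilon^pN^{1-p}\le1$. Adding these estimates proves (9) with $K=(2L+4)M^p+4$, which depends neither on $n$ nor on the $v_k$.

STEP 4. We show that $0\in\operatorname{cl}C$. Let $0<\delta<1$ and choose $c'\in C$ with $\nu(c')<\delta/4$. By (8) and the density of $T(V)$, there is $x=(Tv,w)\in H$, with $w$ finitely supported, such that $\|c'-x\|<\delta/4$. Then $\nu(x)<\delta/2$. Writing $v'=v-\sum_kw_k$, we obtain
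$$|Tv'|<\delta/2\quad\text{and}\quad\|w_k\|_{(k)}<\delta/2\ \text{ for all }k.$$
Choose $n>k_0$ beyond the support of $w$, and so large that $\|v'\|_{(n)}<\delta/2$. We have
$$x=\sum_{k<n}S_kw_k+S_nv'-(0,\iota_nv').$$

Put $v_k=2(1-\delta)w_k/\delta$ for $k_0<k<n$, and $v_n=2(1-\delta)v'/\delta$. These vectors lie in the respective unit balls, so some $c\in C$ satisfies (9). The point $(1-\delta)c'+\delta c$ of $C$ equals
$$(1-\delta)\Big[(c'-x)+\sum_{k\le k_0}S_kw_k-(0,\iota_nv')\Big]+\delta\Big[c+\frac12\sum_{k_0<k\le n}S_kv_k\Big].$$
Therefore
$$\|(1-\delta)c'+\delta c\|^p\le\delta^p(2+L+K).$$
Since $L$ and $K$ do not depend on $\delta$, we get $0\in\operatorname{cl}C$. Every translate of $C$ is also weakly dense, so $C$ is dense. Theorem 1 now gives (i). $\square$

*Proof of Theorem 3.*

STEP 1. Suppose that $p_k\to1$. Then
$$\nu(x)=\max\Big\{\sup_k\|x_k\|_1,\ \limsup_k\|x_k\|_{p_k}\Big\}\le\|x\|$$
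is a norm on $X$, because the triangle inequality holds in $\ell_{p_k}$ up to the factor $2^{1/p_k-1}\to1$. Let $C$ be convex and weakly dense. It is $\nu$-dense, so Lemma 4 applies with $Q$ the identity. Take the resulting $k_0$ and $M$, and choose $L\ge1$ with $\|\cdot\|_{p_k}\le L\|\cdot\|_1$ on $\mathbb R^{m_k}$ for $k\le k_0$.

Let $0<\delta<1$. Choose $c'\in C$ with $\nu(c')<\delta/2$, and then $n>k_0$ with $\|c'_k\|_{p_k}<\delta/2$ for $k>n$. Let $x$ agree with $c'$ for $k_0<k\le n$ and vanish elsewhere, so that $\|c'-x\|\le L\delta$.

The vector $w=-2(1-\delta)x/\delta$ has finitely many nonzero blocks, each of $\ell_1$-norm at most $1$. It is therefore a convex combination $\sum_{i=1}^N\lambda_iz^i$ of vectors $z^i\in\mathbb B_X$ whose blocks are zero or signed unit vectors. Choose $n'\ge n$ with $N^{1/p_k-1}\le2$ for $k>n'$. Lemma 4 gives $c^i\in C\cap M\mathbb B_X$ with
$$\|(c^i-z^i/2)_k\|_{p_k}\le N^{-1/p}\qquad(k_0<k\le n').$$

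Put $c=\sum_i\lambda_ic^i\in C$. Then $\|(c-w/2)_k\|_{p_k}$ is at most $LM$ for $k\le k_0$, at most $1$ for $k_0<k\le n'$, and at most $N^{1/p_k-1}M\le2M$ for $k>n'$. Consequently,
$$\|(1-\delta)c'+\delta c\|^p=\|(1-\delta)(c'-x)+\delta(c-w/2)\|^p\le\delta^p\big(L^p+(2LM)^p\big).$$
Thus $0\in\operatorname{cl}C$, and translation shows that $C$ is dense.

STEP 2. Suppose that $p_k\le q<1$ for all $k$ in an infinite set $S$. Let $X_0$ be the subspace of those $x$ for which the number of nonzero coordinates of $x_k$ is bounded over $k\in S$. Since $m_k\to\infty$, the vector with blocks $m_k^{-1/p_k}(1,\dots,1)$ is at distance $1$ from $X_0$. It suffices to show that $X_0$ is weakly dense.

Let $x\in\mathbb B_X$ and $N\ge2$. For $k\in S$, remove from $x_k$ the at most $N$ coordinates with $|x_k(i)|^{p_k}>1/N$. Distribute the other coordinates among $N$ groups, always adding to a group in which the sum of the $p_k$-th powers of the moduli is currently least. Each sum ends up at most $2/N$. Hence
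$$x=x^0+x^1+\dots+x^N,\qquad x^0\in X_0,\quad\|x^j\|\le(2/N)^{1/q}\ \ (1\le j\le N).$$
A functional $x^*\in X^*$ that is bounded above on $X_0$ vanishes there, so $|\langle x^*,x\rangle|\le N(2/N)^{1/q}\|x^*\|$. Letting $N\to\infty$ gives $x^*=0$. Thus condition (c) of Theorem 1 fails. $\square$

The spaces just obtained are nonseparable, and one may ask whether this could be avoided. To see that it cannot, we use the result mentioned at the beginning.

**Theorem 6 (Kalton [6]).** *A separable complete metrizable topological vector space that has a separating dual and is not locally convex contains a proper closed weakly dense subspace.*

**Corollary 7.** *If a $p$-Banach space is a duality domain, then each of its separable quotients is locally convex. In particular, a separable $p$-Banach space is a duality domain if and only if it is locally convex.*

*Proof.* The preimage of a weakly dense convex set under a quotient map is weakly dense, so condition (c) passes to quotients. Locally convex spaces satisfy (c) by the separation theorem. It remains to show that (c) fails in a separable $p$-Banach space $X$ that is not locally convex. If $X^*$ is separating, this follows from Theorem 6.

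Otherwise, take $x_0$ with $\|x_0\|=1$ and $|x_0|=0$. Take also a dense sequence $(d_n)$ in $X$ and numbers $\varepsilon_n>0$ with $\sum_n\|\varepsilon_nd_n\|^p\le1/2$. Let $C$ be the convex cone generated by the vectors $x_0+\varepsilon_nd_n$. A continuous functional bounded above on $C$ is nonpositive at every $d_n$, and so is zero. Hence $C$ is weakly dense. On the other hand, if $c=\sum_na_n(x_0+\varepsilon_nd_n)$ with $a_n\ge0$ and $a=\sum_na_n$, then
$$\|c+x_0\|^p\ge(1+a)^p-a^p/2\ge1/2.$$
So $C$ is not dense. $\square$

Could convex sets be replaced by subspaces in Theorem 1? The space $X$ of Ribe [9] shows that they cannot. It is separable and not locally convex, so it is not a duality domain. However, it contains a line $U$ with $X/U$ isomorphic to $\ell_1$. If $X_0$ is a closed weakly dense subspace, then $(X_0+U)/U$ is closed and weakly dense in $X/U$, and so $X_0+U=X$. Since a closed hyperplane is not weakly dense, $X_0=X$.

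One point is left open. Theorem 2 lowers the exponent by an arbitrarily small amount, and this happens only in Step 1 of its proof. We do not know whether the loss can always be avoided. In particular, we do not know whether $\ell_p(\omega_1)$, $0<p<1$, embeds in a $p$-Banach duality domain.
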